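# What a Little Tolerance Buys in Selfish Routing: Tight Bounds for Arbitrary Latencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A route planner can prescribe any flow, but users will ignore a route that is much slower than the fastest one. A standard compromise is a $\theta$-approximate equilibrium, in which every used path is within a factor $\theta>1$ of a shortest path. The known guarantees for the best such flow deteriorate with the steepness of the latency functions or with the number $n$ of vertices.

We give guarantees that depend on neither, for arbitrary continuous nondecreasing latencies, when all traffic has a common origin or a common destination. Some $\theta$-approximate equilibrium then has maximum latency at most $\theta/(\theta-1)$ times the least possible, whereas exact equilibria can lose a factor $n-1$. In the same networks, all but an $\alpha$ fraction of the users can be kept within a factor $\theta$ of a shortest path at $1+1/(\alpha(\theta-1))$ times the optimal social cost. With one commodity, the best $\theta$-approximate equilibrium costs at most $\theta/(\theta-1)$ times the equilibrium of any subnetwork. All three constants are tight. For fixed $\theta$ and a fixed number $K$ of commodities with arbitrary terminals, the worst-case price of stability for maximum latency is $\Theta(n^{K-1})$. It rises to $\Theta(n^K)$ if the tolerance must hold on every path whose edges all carry the commodity's flow. With two origins and unrestricted $K$ it can be exponential. Finally, with one commodity, a route lottery can keep every user's expected latency within a factor $\theta$ of a shortest path at $\theta/(\theta-1)$ times the optimal social cost, which is again tight.

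## 1 Introduction

### 1.1 Good Plans and Selfish Users

Selfish route choice can be far worse than coordinated routing. The social cost of a Nash flow can exceed the optimum by an unbounded factor on two links [14]. With one commodity and $n$ vertices, every user can be $n-1$ times slower than the slowest user of a well-planned flow [11]. Closing roads can improve the equilibrium by a factor $\lfloor n/2\rfloor$ [13]. Even central control of a fixed fraction of the traffic can leave a loss that grows with the network [3].

These results assume that users insist on exactly shortest paths. A driver who follows a navigation service will usually accept a small detour, say up to a factor $\theta>1$. How much can a planner gain from this tolerance?

For social cost with no restriction on the latencies, the answer is discouraging. Send one unit over two links with latencies $1$ and $x^d$. The optimal cost tends to $0$ as $d$ grows, but every $\theta$-approximate equilibrium costs at least $1/\theta$. This optimum, however, relies on a vanishing minority of users who are far slower than the rest. The example does not tell us what happens if the benchmark accounts for its slowest user, if a small minority may be exempted, or if the slow routes are assigned by lot. We determine the worst case in each of these settings.

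### 1.2 Paths, Edges and Envy

Basu, Yang, Lianeas, Nikolova and Chen [1] distinguish three forms of tolerance. A *$\theta$-Used Nash Equilibrium* ($\theta$-UNE) compares the paths actually assigned to users with a shortest path. A *$\theta$-Positive Nash Equilibrium* ($\theta$-PNE) makes this comparison for every path whose edges all carry flow, so it is a property of the edge flow. A *$\theta$-Envy Free* ($\theta$-EF) flow compares assigned paths only with one another.

They argue by example that control over paths is valuable. Their upper bounds on the price of stability, however, are the same for all three concepts, and their design methods produce a $\theta$-PNE. We show that the worst cases differ sharply. For one commodity and the maximum latency objective, the edge-based concept can lose a factor linear in $n$, while the two path-based concepts lose the same constant.

### 1.3 Related Work

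Jahn et al. [8] introduced system-optimal routing with bounded detours. Christodoulou et al. [5] bounded the price of stability of approximate equilibria through modified potential functions. Basu et al. [1] and Jalota et al. [9] developed related convex programs for flow design. These bounds depend on the latency functions. Kleer and Schäfer [10] and Cheng and Jiang [4] compare approximate equilibria with the Nash flow, also for arbitrary latencies. In particular, the worst approximate equilibrium can be unboundedly more expensive than the Nash flow [10]. We instead compare a well-chosen approximate equilibrium with an optimal plan.

Correa et al. [6] studied the maximum latency objective. They showed that minimizing it is NP-hard, and that its price of anarchy is unbounded with affine latencies and a common destination. Lin et al. [11] proved that this price of anarchy is exactly $n-1$ for one commodity and can be $2^{\Omega(n)}$ for two. To our knowledge, their upper bounds were also the best available for approximate equilibria with arbitrary latencies.

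In Stackelberg routing a planner controls an $\alpha$ fraction of the users, and the others take shortest paths. Guarantees independent of the latencies hold on parallel links [12] and series-parallel networks [16], but fail in general single-commodity networks [3]. Su et al. [15] study average unfairness, which is close to the lottery condition of our Section 7.

### 1.4 Contribution

Our main tool is a rerouting rule for networks with a common origin (Theorem 1). Fix any plan and any time $T$. Each user takes a shortest path to the last vertex of her planned route that lies within time $T$ of the origin, and follows the plan from there. At a fixed point of this rule, nobody is more than $T$ slower than planned. Moreover, each user is either on a shortest path or has no path faster than $T$. Up to a small additive error, such a flow can be found by polynomially many linear programs (Theorem 2).

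Choosing $T$ gives three tight bounds (Theorem 3). The first is the price of stability $\theta/(\theta-1)$ for maximum latency. The second shows that the Stackelberg impossibility of [3] disappears when the other users accept recommended routes within a factor $\theta$. The third shows that, with one commodity, any envy free flow can be turned into a $\theta$-UNE at a constant-factor increase in social cost. In particular, route recommendations match the best road closures up to a factor $\theta/(\theta-1)$.

We then treat several origins (Theorem 4). The table gives the worst-case price of stability for maximum latency, for fixed $\theta>1$ and arbitrary latencies. The constant entries are suprema over $n$.

| Demand pattern | Nash flow [11] | $\theta$-PNE | $\theta$-UNE |
|---|---|---|---|
| One commodity | $n-1$ | $\Theta(n)$ | $\theta/(\theta-1)$ |
| Common origin or destination | $\Omega(n)$ | $\Omega(n)$ | $\theta/(\theta-1)$ |
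| Fixed $K\ge2$ commodities | $2^{\Omega(n)}$ | $\Theta(n^K)$ | $\Theta(n^{K-1})$ |
| Two origins, any $K$ | $2^{\Omega(n)}$ | $2^{\Omega(n)}$ | $2^{\Omega(n)}$ |

The $\theta$-UNE upper bounds in the first and third rows need no equilibrium selection. They hold for every outcome in which users are given an optimal plan and abandon it only for a path that is $\theta$ times faster.

Finally, we consider the randomized routing of [1]. For one commodity, the exact worst-case price of meeting the tolerance in expectation is $\theta/(\theta-1)$ in social cost. In every multicommodity network, the same bound holds for the tolerance averaged over all users (Theorem 5).

## 2 Preliminaries

### 2.1 Network and Flows

**Network.** The network is a directed graph $G=(V,E)$ with $n$ vertices, possibly with parallel edges. Commodity $k\in\{1,\dots,K\}$ has demand $d_k>0$, terminals $s_k\ne t_k$, and a nonempty set $\mathcal P^k$ of all simple $s_k$–$t_k$ paths. We regard the sets $\mathcal P^k$ as disjoint and put $D=\sum_k d_k$. Each latency function $\ell_e$ is nonnegative, continuous and nondecreasing. The upper bounds need nothing more. The latencies in our lower bounds can all be taken convex and differentiable.

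**Flows.** A flow $f$ distributes each demand $d_k$ over $\mathcal P^k$. We write $f_p$ for the mass on a path, $f_e^k$ for the load of commodity $k$ on an edge, and $f_e=\sum_k f_e^k$. A path $p\in\mathcal P^k$ is *used* if $f_p>0$, and *positive* if $f_e^k>0$ for all $e\in p$.

### 2.2 Costs and Fixed Points

**Costs.** Let $\ell_p(f)=\sum_{e\in p}\ell_e(f_e)$ and $L_k(f)=\min_{p\in\mathcal P^k}\ell_p(f)$. With one commodity we drop the index $k$. The social cost and the maximum latency are
$$SC(f)=\sum_p f_p\,\ell_p(f),\qquad M(f)=\max_{p:\,f_p>0}\ell_p(f).$$
Both are lower semicontinuous, so their minima $SC^*$ and $M^*$ are attained. When $M^*>0$, the *price of stability for maximum latency* of a set $\mathcal F$ of flows is $\inf_{f\in\mathcal F}M(f)/M^*$. We write $a^+=\max\{a,0\}$.

**Fixed points.** We use two standard forms of Kakutani's theorem.

**Lemma 1.**
1. Let $Z=\prod_i Z_i$ be a finite product of nonempty polytopes. Let each $\varphi_i:Z_i\times Z\to\mathbb R$ be continuous, and convex in its first argument. Then some $z\in Z$ has $z_i\in\arg\min\varphi_i(\cdot,z)$ for all $i$.
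2. Let finitely many populations each distribute a fixed mass over finitely many options, and call the joint distribution a *state*. Suppose that each option is *allowed* on a closed set of states, and that every population has an allowed option at every state. Then at some state only allowed options carry mass.

*Proof.* In part 1, the correspondence of minimizers has a closed graph and nonempty convex values, so it has a fixed point. For part 2, discard the options that are never allowed. Apply part 1, charging each option, per unit of mass, the distance from the current state to the set where it is allowed. ∎

## 3 Solution Concepts

In this section we recall the concepts of [1] and give an example that separates their costs.

**Definition 1.** A user on a path $p\in\mathcal P^k$ is *$\theta$-satisfied* in $f$ if $\ell_p(f)\le\theta L_k(f)$. The flow is a *$\theta$-UNE* if this inequality holds on all used paths, and a *$\theta$-PNE* if it holds on all positive paths. It is *$\theta$-EF* if $\ell_p(f)\le\theta\ell_q(f)$ for all used paths $p,q$ of the same commodity.

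Thus $\theta\text{-PNE}\subseteq\theta\text{-UNE}\subseteq\theta\text{-EF}$, and a Nash flow is a $1$-UNE. From now on $\theta>1$.

The following network is a steep variant of the series examples in [1, 6]. Let $H\ge m$ and $\xi=1/(4m)$. The network $S(m,H)$ routes one unit through $m$ stages in series, so $n=m+1$. Each stage has two links:

- The *lower* link has latency $0$ up to load $1-\xi$, and at least $H$ from load $1-\xi/2$ on.
- The *upper* link has latency $1$ up to load $\xi$, and at least $H$ from load $2\xi$ on.

**Proposition 1.** In $S(m,H)$ we have $M^*\le1$. Every $\theta$-PNE has $L(f)\ge m/\theta$. Every $\theta$-EF flow has $M(f)\ge\theta/(\theta-1)-o(1)$ as $m\to\infty$.

*Proof.* Send $\xi$ along each of the $m$ paths with exactly one upper link, and send the rest along the all-lower path. This shows $M^*\le1$.

If $M(f)<H$, every upper link has load in $(\xi/2,2\xi)$, so the all-upper path is positive. Hence every flow has a positive path of latency at least $m$. This proves the second claim.

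Now let $f$ be $\theta$-EF and write $M=M(f)$. We may assume $M\le m/4$. Let $u$ be the mass of users who take some upper link. Each of them takes at most $M$ upper links, so $uM\ge m\xi/2$. Also $u<2m\xi<1$, so the all-lower path is used and has latency at least $M/\theta$. Each lower link is avoided by a mass of at most $2\xi\le 4Mu/m$. Averaging the latency over the users counted by $u$ gives
$$M\ \ge\ 1+\Big(1-\frac{4M}{m}\Big)\frac M\theta .$$
As $m\to\infty$, every finite limit point of $M$ therefore satisfies $M\ge1+M/\theta$. ∎

## 4 Flow Design with a Common Origin

In this section we prove the rerouting theorem and then make it algorithmic. A *rerouting* of a flow $g$, which we call the *plan*, splits each mass $g_p$ among paths of the same commodity. Each user then has a planned path $p$ and a new path $q$.

**Theorem 1.** Suppose that all commodities have a common origin or a common destination. For every flow $g$ and every $T\ge0$ there is a rerouting $f$ of $g$ such that:
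1. every user satisfies $\ell_q(f)\le\ell_p(g)+T$;
2. every commodity with $L_k(f)<T$ uses only shortest paths.

By reversing all edges if necessary, we assume throughout the section that there is a common origin $s$.

### 4.1 Existence

*Proof of Theorem 1.* Form a population of mass $g_p$ for each planned path $p=(v_0,\dots,v_r)$. An option is a pair $(i,\sigma)$, where $\sigma$ is an $s$–$v_i$ path and $\sigma$ followed by the part of $p$ after $v_i$ is a simple path. We call these two parts the *prefix* and the *suffix*.

A state determines a flow $f$. Let $\delta(v)$ be the distance from $s$ to $v$ under its latencies. Allow $(i,\sigma)$ if
$$\ell_\sigma(f)=\delta(v_i)\le T\qquad\text{and}\qquad\delta(v_j)\ge T\ \text{ for all } j>i .$$
These conditions are closed. To find an allowed option, take the last $i$ with $\delta(v_i)\le T$ and a shortest path $\sigma$ to $v_i$. All vertices of $\sigma$ have $\delta\le T$ and all later vertices of $p$ have $\delta>T$, so the concatenation is simple. Lemma 1 now gives a state in which only allowed options are used.

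If $\delta(t_k)<T$, all allowed options of commodity $k$ have an empty suffix. This proves part 2.

For part 1, let $\bar\delta=\min\{\delta,T\}$. We claim that every edge $e=(a,b)$ on a used suffix satisfies
$$\ell_e(f_e)\le\ell_e(g_e)+\bar\delta(b)-\bar\delta(a).\tag{1}$$
Note that $\bar\delta(b)=T\ge\bar\delta(a)$. If $e$ also lies on some used prefix, then it lies on a shortest path of length at most $T$, so $\ell_e(f_e)=\bar\delta(b)-\bar\delta(a)$. Otherwise every user on $e$ was planned to be there, so $f_e\le g_e$. In both cases (1) holds.

A user's prefix has latency $\bar\delta(v_i)$. Adding (1) along her suffix gives $\ell_q(f)\le\ell_p(g)+\bar\delta(t_k)\le\ell_p(g)+T$. ∎

### 4.2 Computation

As in [1], we set aside questions of numerical precision.

**Theorem 2.** In the setting of Theorem 1, let $g$ be given as a list of paths, let $T>0$ and $\varepsilon\in(0,1)$, and put $N=\lceil n/\varepsilon\rceil$. Using $N|E|$ evaluations of inverse latency functions and at most $nN+|E|$ linear programs of polynomial size, one can compute a rerouting $f$ of $g$ such that:
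1. every user satisfies $\ell_q(f)\le\ell_p(g)+T$;
2. every commodity either has $L_k(f)\ge(1-\varepsilon)T$, or uses only paths of latency at most $L_k(f)+\varepsilon T$.

*Proof.* We replace distances by increasing integer labels, in the manner of $\varepsilon$-relaxation methods for network flow [2]. Let $\eta=T/N$. Modify each $\ell_e$ beyond load $D$ so that it is unbounded, which affects no feasible flow. For integers $j\le N$ define
$$c_e(j)=\min\{x\ge0:\ell_e(x)\ge j\eta\}.$$
Then $c_e$ is nondecreasing and vanishes for $j\le0$. Furthermore,
$$x\ge c_e(j)\ \Rightarrow\ \ell_e(x)\ge j\eta,\qquad\quad 0<x\le c_e(j)\ \Rightarrow\ j\ge1\text{ and }\ell_e(x)\le j\eta.\tag{2}$$

**The linear program.** We maintain labels $\pi:V\to\{0,\dots,N\}$ with $\pi(s)=0$. Put $W=\{v:\pi(v)=N\}$, and $j_e=\pi(b)-\pi(a)$ for $e=(a,b)$. We also maintain a set $F$ of *reserved* edges, all with heads in $W$.

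The variable $y_e\ge0$ is the prefix flow on $e$. The variable $z_{p,i}\ge0$ is the mass that joins its planned path $p=(v_0,\dots,v_r)$ at $v_i$. We require $\sum_i z_{p,i}=g_p$, and $z_{p,i}=0$ unless $v_{i+1},\dots,v_r\in W$. Let $x_e$ be $y_e$ plus the load of the suffixes on $e$. For $v\ne s$, the *deficit* $\operatorname{def}(v)$ is the mass joining at $v$, plus the $y$-flow out of $v$, minus the $y$-flow into $v$. We minimize
$$\sum_{v\ne s}\operatorname{def}(v)+\sum_{p,i}i\,z_{p,i}$$
subject to nonnegative deficits and
$$x_e\ge c_e(j_e-1)\ \ (e\in E),\qquad x_e\le c_e(j_e)\ \ (e\notin F),\qquad y_e=0\ \ (e\in F).$$
By (2), labels strictly increase along every edge with $y_e>0$. In particular, no prefix flow leaves $W$.

**The algorithm.** Start with $\pi=0$ and $F=\emptyset$. The program is then feasible, with $y=0$ and every user joining at her destination. Repeatedly solve the program and take the first step that applies.

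- (a) If all deficits vanish, stop.
- (b) If an unreserved edge with head in $W$ has $y_e=0$, reserve it.
- (c) Build an auxiliary graph. For each unreserved $e=(a,b)$, add an arc $b\to a$ if $x_e<c_e(j_e)$. Add an arc $a\to b$ if $y_e>0$ and $x_e>c_e(j_e-1)$. Let $R$ be the set reachable from the vertices of positive deficit, and raise every label in $R$ by one.

**In step (c), $R$ avoids $s$ and $W$.** A small amount of deficit can be moved to any $v\in R$ along an auxiliary path. To do so, raise $y$ on arcs of the first kind and lower it on arcs of the second kind. If $v=s$ the objective falls, so $s\notin R$.

Suppose $v\in W$. We obtain an optimal solution with $\operatorname{def}(v)>0$. Since step (b) did not apply and the change is small, all unreserved edges with heads in $W$ still have $y_e>0$. No prefix flow leaves $v$, so $z_{p,i}>0$ for some $p$ and $i\ge1$ with $v_i=v$. Move a small mass from $z_{p,i}$ to $z_{p,i-1}$, and let $e$ be the edge of $p$ entering $v$.

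If $e\notin F$, lower $y_e$ by the same amount, which leaves all loads and deficits unchanged. If $e\in F$, its load has no upper bound, and the deficit merely moves to $v_{i-1}$ or disappears at $s$. In both cases the objective falls, a contradiction.

**The program stays feasible.** The current solution clearly survives step (b). In step (c) the set $W$ can only grow, and $j_e$ changes only on edges with exactly one end in $R$.

An edge entering $R$ is unreserved and has $x_e=c_e(j_e)$, which meets its new bounds. On an edge leaving $R$ the lower bound weakens. If such an edge is unreserved, then $x_e\le c_e(j_e-1)$ or $y_e=0$. In the latter case its head is outside $W$, because step (b) did not apply, and so $x_e=0$. The new upper bound holds in both cases.

Step (b) occurs at most $|E|$ times and step (c) at most $(n-1)N$ times.

**The output.** At termination $y$ is acyclic and all deficits vanish. Hence $y$ decomposes into prefixes from $s$ that supply the masses $z_{p,i}$. Only the last vertex of a prefix can lie in $W$, so attaching the suffixes gives simple paths. We obtain a rerouting $f$ with $f_e=x_e$.

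By (2), a loaded unreserved edge has latency at most $j_e\eta$. A reserved edge has $j_e\ge0$ and $x_e\le g_e$. Summing along a user's path gives $\ell_q(f)\le\pi(t_k)\eta+\ell_p(g)$, which proves part 1.

Every edge has latency at least $(j_e-1)\eta$, so $L_k(f)\ge\pi(t_k)\eta-\varepsilon T$. If $t_k\in W$, this is the first alternative of part 2. Otherwise all suffixes of commodity $k$ are empty and $\ell_q(f)\le\pi(t_k)\eta$, which gives the second. ∎

## 5 Quality of the Best $\theta$-Flows

In this section we derive the cost guarantees and show that they are exact.

**Theorem 3.** Suppose that all commodities have a common origin or a common destination.
1. Some $\theta$-UNE satisfies $M(f)\le\frac{\theta}{\theta-1}M^*$.
2. For every $\alpha\in(0,1)$, there is a flow in which a mass of at most $\alpha D$ is not $\theta$-satisfied and
$$SC(f)\le\Big(1+\frac1{\alpha(\theta-1)}\Big)SC^*.$$
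3. If there is one commodity and $g$ is $\theta'$-EF for some $\theta'\ge1$, then some $\theta$-UNE satisfies
$$SC(f)\le\Big(1+\frac{\theta'}{\theta-1}\Big)SC(g).$$

None of these factors can be replaced by a smaller constant, even for one commodity. The first remains tight if $\theta$-UNE is relaxed to $\theta$-EF.

### 5.1 Upper Bounds

*Proof of the upper bounds in Theorem 3.* The flow of Theorem 1 has $M(f)\le M(g)+T$ and $SC(f)\le SC(g)+DT$. Moreover, every user with $\ell_p(g)\le(\theta-1)T$ is $\theta$-satisfied. Indeed, either she is on a shortest path, or $L_k(f)\ge T$ and her latency is at most $\theta T$.

For part 1, let $g$ attain $M^*$ and take $T=M^*/(\theta-1)$.

For part 2, let $g$ attain $SC^*$ and take $T=SC^*/(\alpha D(\theta-1))$. By Markov's inequality, the users with $\ell_p(g)>(\theta-1)T$ have mass at most $\alpha D$.

For part 3, take $T=M(g)/(\theta-1)$ and note that $D\,M(g)\le\theta'SC(g)$. ∎

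**Corollary 1.** With one commodity, the cheapest $\theta$-UNE costs at most $\theta/(\theta-1)$ times the Nash flow of any subnetwork, and at most $(2\theta-1)/(\theta-1)$ times the cheapest $\theta$-EF flow. The cheapest $\theta$-PNE can cost at least $(n-1)(\theta-1)/\theta^2$ times the cheapest $\theta$-UNE.

*Proof.* A Nash flow of a subnetwork is $1$-EF in the whole network, so the first two claims follow from part 3. The last combines part 1 with Proposition 1. ∎

*Remark.* When each $x\ell_e(x)$ is convex, the plan in part 2 comes from a convex program. Theorem 2 then attains the same cost bound efficiently, with the satisfaction inequalities relaxed by an additive $\theta\varepsilon T$. The plan in part 1 is NP-hard to find [6], but the rerouting applies equally to an approximately optimal plan.

### 5.2 Matching Lower Bounds

We use a denser version of the Braess graphs of [13]. Fix an integer $r\ge1$, a number $\beta\in(0,1)$, and latencies $\lambda^+\ge\lambda^-\ge0$. The *slow* indices $i=1,\dots,r$ have $(\mu_i,\lambda_i)=(\beta/r,\lambda^+)$. The *fast* indices $i=r+1,\dots,2r$ have $(\mu_i,\lambda_i)=((1-\beta)/r,\lambda^-)$. One unit travels from $s$ to $t$ over the following edges:

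- *side edges* $(s,u_i)$ and $(w_i,t)$, with latency $\Lambda\,((x-\mu_i)^+)^2$;
- *rungs* $(u_i,w_i)$, with constant latency $\lambda_i$;
- *shortcuts* $(u_i,w_j)$ for all $i<j$, with latency $0$.

The plan $g$ sends $\mu_i$ along $P_i=(s,u_i,w_i,t)$, at latency $\lambda_i$.

**Lemma 2.** For each $\Lambda$ let $f$ be a flow, and suppose that $SC(f)$ stays bounded as $\Lambda\to\infty$. Then $f\to g$, and
$$SC(f)\ge(1-o(1))\Big(SC(g)+\big(1-\tfrac1r\big)L(f)\Big).\tag{3}$$
If $b\ge1$ slow paths $P_i$ have latency at most $\theta L(f)$, then
$$L(f)\ge\frac{\lambda^+}{\theta-1+1/b}.\tag{4}$$

*Proof.* A limit point of $f$ loads each side edge with at most $\mu_i$, and hence with exactly $\mu_i$. The vertex $w_1$ is fed only by $u_1$, so $P_1$ carries $\mu_1$ and takes all the flow at $u_1$. By induction each $P_i$ carries $\mu_i$. Thus $f\to g$.

Let $I$ be a nonempty set of indices. For consecutive elements $i<j$ of $I$, the edges $(s,u_i)$ and $(w_j,t)$ form an $s$–$t$ path with a shortcut. Their latencies therefore sum to at least $L(f)$, and
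$$\sum_{i\in I}\ell_{P_i}(f)\ge\sum_{i\in I}\lambda_i+(|I|-1)L(f).$$
Applying this to the slow indices and to the fast indices gives (3). Applying it to the $b$ given paths gives $b\theta L(f)\ge b\lambda^++(b-1)L(f)$, which is (4). ∎

*Proof of the lower bounds in Theorem 3.* Proposition 1 covers part 1. For the other parts, let $f$ be any flows of the required kind that meet the stated upper bounds. Their costs are bounded, so Lemma 2 applies.

For part 2, take $\lambda^+=1$, $\lambda^-=0$ and $\beta>\alpha$. Then $SC^*\le SC(g)=\beta$. Since $f\to g$, at least $(1-\alpha/\beta-o(1))r$ slow paths carry satisfied users. Let $\Lambda\to\infty$ and then $r\to\infty$. By (3) and (4), the cost is in the limit at least $\beta+1/(\theta-1)$. Divide by $\beta$ and let $\beta\to\alpha$.

For part 3, take $\lambda^+=\theta'$ and $\lambda^-=1$, so that $g$ is $\theta'$-EF. For large $\Lambda$ all slow paths are used, so $b=r$. The same limits give cost at least $SC(g)+\theta'/(\theta-1)$. Finally $SC(g)\to1$ as $\beta\to0$. ∎

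For $\theta'=1$, the plan $g$ is the Nash flow of the network without shortcuts. So the comparison with subnetworks in Corollary 1 is also tight.

**Affine latencies.** With many destinations, part 1 is tight even for affine latencies, by an example in the spirit of [6]. Commodity $i=1,\dots,m$ sends $d_i=\zeta^i$ from $v_0$ to $v_i$. Two links join $v_{i-1}$ to $v_i$, with latencies $1$ and $mx/d_i$. Letting each commodity take only its last constant link shows that $M^*\le1+o(1)$ as $\zeta\to0$.

In a $\theta$-UNE with $M(f)<m$, some users of commodity $i$ must take the $i$-th constant link. Hence $\theta L_i(f)\ge L_{i-1}(f)+1$, where $L_0=0$, and $M(f)\ge L_{m-1}(f)+1$. Every $\theta$-UNE therefore has
$$M(f)\ge1+\theta^{-1}+\dots+\theta^{-(n-2)},\qquad n=m+1.\tag{5}$$

## 6 Several Origins

In this section we allow arbitrary terminals. We first describe how tolerant users react to a recommended plan. The definition is a multiplicative form of inertia, related to the switching costs of [7].

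**Definition 2.** A *$\theta$-response* to $g$ is a flow $f=g-h+y$ with the following properties. The abandoned masses satisfy $0\le h_p\le g_p$. The path vector $y\ge0$ has the same mass as $h$ in each commodity, and uses only paths that are shortest under $f$. For each $p\in\mathcal P^k$,
$$h_p>0\ \Rightarrow\ \ell_p(f)\ge\theta L_k(f),\qquad h_p<g_p\ \Rightarrow\ \ell_p(f)\le\theta L_k(f).$$

Every $\theta$-response is a $\theta$-UNE.

**Theorem 4.**
1. Every flow $g$ has a $\theta$-response, and every $\theta$-response satisfies
$$M(f)\le\frac\theta{\theta-1}\sum_{j=0}^{K-1}\Big(\frac{n-1}{\theta-1}\Big)^jM(g).$$
2. Some $\theta$-PNE satisfies $M(f)\le\big(\frac{2\theta n}{\theta-1}\big)^KM^*$.
3. For all $K,m\ge1$ there is an instance with $K$ commodities, at most two origins, $O(Km)$ vertices and affine latencies, in which $M^*\le1$ and every $\theta$-UNE has $M(f)\ge(m/\theta)^{K-1}$. With convex latencies there is such an instance in which every $\theta$-PNE has $M(f)\ge(m/\theta)^K$.

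For fixed $K$ and $\theta$, the worst-case prices of stability are thus $\Theta(n^{K-1})$ and $\Theta(n^K)$. Taking $m=\lceil2\theta\rceil$ and letting $K$ grow gives $2^{\Omega(n)}$ with two origins.

### 6.1 Used Paths

*Proof of part 1.* Apply Lemma 1 with one population for each planned path $p\in\mathcal P^k$. Allow it to stay if $\ell_p(f)\le\theta L_k(f)$. Allow it to leave for $q$ if $q$ is shortest and $\ell_p(f)\ge\theta L_k(f)$. This gives a $\theta$-response.

Now take any $\theta$-response, and write $L_k=L_k(f)$. Number the commodities with positive abandoned mass as $1,\dots,r$, so that $L_1\le\dots\le L_r$, and put $L_0=0$. Fix $j\le r$. Let $h',y'$ be the restrictions of $h,y$ to commodities $j,\dots,r$, and let $\nu>0$ be their common mass. By Definition 2,
$$(\theta-1)L_j\,\nu\le\sum_e(h'_e-y'_e)\,\ell_e(f_e).$$

Consider an edge with $h'_e>y'_e$. If it carries $y$-flow of a commodity numbered below $j$, its latency is at most $L_{j-1}$. Otherwise $f_e\le g_e$. The right-hand side is therefore at most
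$$\sum_e h'_e\big(\ell_e(g_e)+L_{j-1}\big)\le\nu\big(M(g)+(n-1)L_{j-1}\big).$$
By induction $L_j\le B_j$, where $B_0=0$ and $B_j=(M(g)+(n-1)B_{j-1})/(\theta-1)$. The sequence $B_j$ is nondecreasing, so the users of commodities $1,\dots,r$ have latency at most $\theta B_K$.

If there are other commodities, then $r<K$ and their users all follow the plan. Every edge satisfies $\ell_e(f_e)\le\ell_e(g_e)+L_r$. These users therefore have latency at most $M(g)+(n-1)B_{K-1}\le\theta B_K$. Solving the recurrence gives the stated bound. ∎

### 6.2 Positive Paths

*Proof of part 2.* Let $g$ attain $M^*$. For a flow $f$, abbreviate $\ell_e=\ell_e(f_e)$ and $L_k=L_k(f)$, and put $\varepsilon_k=(\theta-1)L_k/(2n)$. For a flow $x$ of commodity $k$ alone, define
$$\varphi_k(x,f)=\sum_e\Big[(\ell_e+\varepsilon_k)(x_e-g_e^k)^+-(\ell_e-\varepsilon_k)^+(g_e^k-x_e)^+\Big].$$
This function is continuous, and convex in $x$. By Lemma 1 there is a flow $f$ in which each $f^k$ minimizes $\varphi_k(\cdot,f)$.

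By first-order optimality, $f^k$ uses only shortest paths for some edge weights $w_e\in[(\ell_e-\varepsilon_k)^+,\ \ell_e+\varepsilon_k]$. These weights are nonnegative, so every edge with $f_e^k>0$ is tight for the $w$-distances from $s_k$. Every positive path is thus $w$-shortest, and has latency at most $L_k+2n\varepsilon_k=\theta L_k$. Hence $f$ is a $\theta$-PNE.

Call commodity $k$ *active* if $f_e^k>g_e^k$ for some $e$. Number the active commodities $1,\dots,r$ so that $L_1\le\dots\le L_r$, and let $B_j=(2\theta n/(\theta-1))^jM^*$. We claim that $\theta L_j\le B_j$ for all $j\le r$.

Suppose that $j$ is the first index where this fails, and let $U=\{j,\dots,r\}$. Then $\varepsilon_k>B_{j-1}$ for all $k\in U$. Optimality gives
$$\sum_{k\in U}\varphi_k(f^k,f)\le\sum_{k\in U}\varphi_k(g^k,f)=0.\tag{6}$$
We show that each edge contributes at least $\sum_{k\in U}\varepsilon_k(f_e^k-g_e^k)^+$ to the left side. This is immediate if $\sum_{k\in U}(f_e^k-g_e^k)\ge0$. Otherwise, either an active commodity numbered below $j$ uses $e$, or $f_e<g_e$. In both cases $\ell_e\le B_{j-1}$, so all the negative terms for $e$ vanish. Since commodity $j$ is active, the left side of (6) is positive. This contradiction proves the claim.

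Users of active commodities thus have latency at most $B_K$. If some commodity is inactive, then $r<K$. Every loaded edge is either used by an active commodity or has $f_e\le g_e$, so its latency is at most $B_{K-1}$. Every used path then has latency at most $nB_{K-1}\le B_K$. ∎

### 6.3 A Cascade of Commodities

*Proof of part 3.* Let $H=m^K$, $d_1=1$ and $d_{i+1}=d_i/(8m^3H)$. For each $i<K$ build a separate chain $C_i$. It consists of $m$ disjoint edges $e_{i1},\dots,e_{im}$ with latency $8m^2Hx/d_i$, joined in order by edges of latency zero. Add further edges of latency zero:

- from $s_i$ to the tail of each $e_{ij}$, and from the head of each $e_{ij}$ to $t_i$;
- from $s_{i+1}$ to the start of $C_i$, and from the end of $C_i$ to $t_{i+1}$.

Add an edge $(s_1,t_1)$ of constant latency $1$. Finally, identify all $s_i$ with odd $i$, and identify all $s_i$ with even $i$.

Origins have no incoming edges and destinations have no outgoing edges, so no path visits two chains. Commodity $i$ has one *home route*. It is the direct edge if $i=1$, and the route through all of $C_{i-1}$ otherwise. Every other route of commodity $i$ contains some $e_{ij}$. For $i<K$ and each $j$, one of these routes has exactly the latency of $e_{ij}$. Sending every commodity along its home route shows $M^*\le1$.

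Let $f$ be a $\theta$-UNE. We may assume $M(f)<H$. Then commodity $i<K$ sends less than $d_i/(8m)$ through $C_i$, since otherwise some $e_{ij}$ would have latency at least $H$. So every home route is used. Let $A_i$ be the latency of the $i$-th home route. Each $e_{ij}$ has latency at least $L_i(f)\ge A_i/\theta$, and hence
$$A_{i+1}\ge mL_i(f)\ge (m/\theta)A_i .$$
Since $A_1=1$, we get $M(f)\ge A_K\ge(m/\theta)^{K-1}$.

For the second instance, replace the direct edge by $S(m,H)$. We still have $M^*\le1$. In a $\theta$-PNE with $M(f)<H$, commodity $1$ sends more than $1-1/(8m)=1-\xi/2$ through $S(m,H)$. All upper links then carry its flow, so $L_1(f)\ge m/\theta$. As before, $L_{i+1}(f)\ge A_{i+1}/\theta\ge(m/\theta)L_i(f)$. Thus $M(f)\ge L_K(f)\ge(m/\theta)^K$. ∎

## 7 Randomized Routing

In this section we return to social cost. The randomized routing of [1] realizes a flow $f$ exactly, while assigning each user of commodity $k$ to path $p$ with probability $f_p/d_k$. Basu et al. ask how fairness should be defined for such lotteries. A natural test compares a user's expected latency, before the draw, with her shortest path. Summed over all users, the test reads
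$$SC(f)\le\theta\,Q(f),\qquad\text{where } Q(f)=\sum_k d_kL_k(f).\tag{7}$$
This is the variational inequality that [1] uses to bound the price of anarchy. With one commodity, it says exactly that every user is $\theta$-satisfied in expectation.

**Theorem 5.** In every multicommodity instance, some flow satisfies (7) and has $SC(f)\le\frac\theta{\theta-1}SC^*$. The factor is tight even for one commodity.

*Proof.* Let $g$ attain $SC^*$ and put $T=SC^*/(\theta-1)$. Consider flows $f=ag+(1-a)y$, where $a\in[0,1]$ and $y$ is a flow. This is the Scale strategy of Stackelberg routing [12], but we let a fixed point choose $a$. By Lemma 1 there is a pair $(a,y)$ such that $y$ uses only shortest paths under $f$, and $a$ minimizes $a'(T-Q(f))$ over $a'\in[0,1]$.

On an edge with $g_e>y_e$ we have $f_e\le g_e$. Therefore
$$SC(f)-Q(f)=a\sum_e(g_e-y_e)\,\ell_e(f_e)\le\sum_e g_e\,\ell_e(g_e)=(\theta-1)T.$$
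There are three cases.

- If $Q(f)<T$, then $a=0$ and $SC(f)=Q(f)<T$.
- If $Q(f)=T$, then $SC(f)\le\theta T$.
- If $Q(f)>T$, then $a=1$ and $SC(f)=(\theta-1)T$.

In each case (7) holds and $SC(f)\le\theta T$, as required.

For tightness, take the network of Section 5.2 with $\lambda^+=\lambda^-=1$, so that $SC^*\le1$. For flows of bounded cost, (3) and (7) give
$$SC(f)\ge(1-o(1))\big(1+(1-1/r)\,SC(f)/\theta\big).$$
Let $\Lambda\to\infty$ and then $r\to\infty$. ∎

*Remark.* With one commodity, (7) implies that the average unfairness of [15] is at most $\theta$. So Theorem 5 also bounds the cost of their constrained optimum, for all latency functions.

*Remark.* With several commodities, the test cannot be imposed on each one separately at bounded cost. Let one unit choose between a link of constant latency $1$ and a link $e$ of latency $((x-Z)^+)^2/(2\theta)$. Confine a second commodity of demand $Z$ to $e$. Then $SC^*\le1$. The latency of $e$ never exceeds $1/(2\theta)$, so the first commodity passes the test only if at least half of it uses $e$. This costs at least $Z/(8\theta)$.

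## 8 Conclusion

With a common origin or destination, any fixed tolerance lets a planner satisfy every user while staying within a constant factor of the optimal maximum latency. It also lets the planner satisfy any fixed fraction of users short of all, within a constant factor of the optimal social cost. We found the exact constants, and they involve neither the network nor the latency functions. The first guarantee requires control over paths, since the edge-based concept can lose a factor linear in $n$. For a fixed number of commodities with arbitrary terminals, tolerance reduces the exponential loss in maximum latency to a polynomial one, whose degree we determined.

We leave the following questions open.

1. For a common origin and a given $n$, is the lower bound (5) the exact worst case? It tends to $\theta/(\theta-1)$ as $n\to\infty$, and to $n-1$ as $\theta\to1$.
2. Can the additive error in Theorem 2 be removed, or the dependence of the running time on $1/\varepsilon$ be made logarithmic?
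3. Which classes of networks with several origins have a bounded price of stability for maximum latency?
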